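# Below Twice the Degree: Degree-Bounded Steiner Networks with Arbitrary Edge-Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the *degree-bounded Steiner network* problem we are given an undirected graph with edge costs, an edge-connectivity requirement for each pair of nodes, and degree bounds $B_v$. We seek a cheapest subgraph that meets the requirements and respects the bounds. Known algorithms may double the degree bounds, or exceed them by an amount that grows with the largest requirement.

For every $\alpha\ge 4$, we compute a subgraph that meets all requirements, costs at most $\alpha$ times the optimum, and has degree at most $\frac{3\alpha}{2\alpha-1}B_v+11$ at each node $v$. The running time is polynomial in the input size and $\alpha$. Without costs, the degree guarantee becomes $\frac32B_v+10$. This matches a known lower bound for the cut relaxation, whose integrality gap in the degree is therefore exactly $3/2$ as the bounds grow. The algorithm charges edges to their endpoints through a concave function, and uses the concavity to escape extreme points at which iterative rounding stalls.

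## 1. INTRODUCTION

### 1.1 Motivation and formulation

A communication network often serves users with very different needs. Two data centers may require hundreds of disjoint routes, while an ordinary host only has to be connected. All of them compete for the ports of the same switches. This leads to a design problem with arbitrary connectivity requirements and individual limits on node degrees.

The input is a loopless undirected multigraph $G=(V,E)$ with $n$ nodes and $m\ge1$ edges, costs $c_e\ge0$, integer requirements $r(u,v)\ge0$, and integer bounds $B_v\ge0$. A *Steiner network* is a set $N\subseteq E$ that contains $r(u,v)$ edge-disjoint $u$–$v$ paths for every pair $u,v$. Each edge of $G$ may be used at most once. We want a cheapest Steiner network with $\deg_N(v)\le B_v$ for all $v$.

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. Let $f(X)$ be the largest requirement of a pair separated by $X$, with $f(\emptyset)=f(V)=0$. The *cut relaxation* is

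$$
\begin{aligned}
\mathtt{lp}=\min\quad&\sum_{e\in E}c_ex_e &&&&\text{(LP)}\\
\text{s.t.}\quad&x(\delta(X))\ge f(X)&&\forall X\subseteq V&&(1)\\
&x(\delta(v))\le B_v&&\forall v\in V\\
&0\le x\le1.
\end{aligned}
$$

### 1.2 Previous work and our result

For spanning trees, Könemann and Ravi [7] obtained a constant factor in the cost together with maximum degree $O(B+\log n)$. They asked for extensions to individual bounds, to Steiner trees, and to general Steiner networks. Goemans [3] and Singh and Lau [14] later obtained spanning trees of at most the optimal cost with degrees $B_v+2$ and $B_v+1$. Without costs, an additive error of one was already known for Steiner trees [2].

Call an algorithm an $(\alpha,h(B))$-approximation if it finds a Steiner network of cost at most $\alpha$ times the optimum, with degrees at most $h(B_v)$. Let $r_{\max}$ be the largest requirement. The guarantees known for general Steiner networks are the following.

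| Source | Cost factor | Degree |
|---|---|---|
| Lau, Naor, Salavatipour and Singh [9] | 2 | $2B+3$ |
| Lau and Singh [10] | 2 | $B+6r_{\max}+3$ |
| Louis and Vishnoi [12] | 2 | $2B+2$ |
| Lau and Zhou [11] | 2 | $\min\{B+3r_{\max},\,2B+2\}$ |

All of these build on Jain's iterative rounding [6]. When all pairs have the same requirement, Kumar and Swamy [8] obtain a constant additive error in the degree by giving up a constant amount of connectivity.

An example from [9; 10] shows that rounding (LP) must sometimes lose a factor of $3/2$ in the degree. To our knowledge, no factor below 2 was known for arbitrary requirements, even without costs. We close this gap.

**THEOREM 1.** *There is a deterministic algorithm that, given a rational $\alpha\ge4$ and an instance for which* (LP) *is feasible, computes a Steiner network $N$ such that*

1. *$\deg_N(v)\le\frac{3\alpha}{2\alpha-1}B_v+11$ for all $v\in V$, and*
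2. *$c(N)\le\alpha\cdot\mathtt{lp}$.*

*Its running time is polynomial in the input size and $\alpha$.*

The choice $\alpha=4$ gives a $(4,\frac{12}{7}B+11)$-approximation. Larger values give an $(O(1/\epsilon),(\frac32+\epsilon)B+11)$-approximation. The improvement in the degree thus comes with a cost factor larger than 2. When there are no costs, we reach the limit $3/2$ itself.

**THEOREM 2.** *If* (LP) *is feasible, then a Steiner network with $\deg_N(v)\le\frac32B_v+10$ for all $v$ can be computed in polynomial time. In particular, one can find a Steiner network of maximum degree at most $\frac32\Delta^*+10$, where $\Delta^*$ is the smallest maximum degree of any Steiner network.*

### 1.3 Technique: a concave degree budget

Call a node a *hub* while its degree bound is being enforced. Iterative rounding stalls when no edge is large enough to be rounded up and no bound can be safely dropped. We show that such an extreme point contains many copies of one configuration, which we call a *fork*. A fork is a pair of edges of value $1/2$ that lead from a tight set to hubs, where no other fractional edge touches the set.

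Rounding up one edge of each fork does not give a factor below 2 by itself, because the other edge can later become part of a new fork. We instead charge an edge of value $x$ the amount $2x+\min\{x,1-x\}$ against a budget of $3B_v$. This function is concave, with a corner at $1/2$.

For a very small $\tau$, we raise one edge of a fork to $\frac12+\tau$, which increases its charge by $\tau$. We confine the other edge to $[\frac12-\tau,\frac12+\tau]$ and replace its charge by the chord over this interval, which saves $\tau$. Along a cycle of forks, the two changes cancel at every hub. A fork treated in this way no longer obstructs the rounding. Since $\tau$ is small, the treatment can be abandoned at negligible loss when one of its hubs is dropped.

Two ingredients have predecessors. Hershkowitz, Klein and Zenklusen [5] also add fractional value to an LP solution in order to keep iterative rounding going. Their added value is fictitious and costs connectivity, whereas ours is real and is paid from the degree budget. Our Claim 1 adapts the fractional token argument of [1; 13].

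Section 2 recalls what we need about the cut relaxation. Section 3 presents the algorithm, and Section 4 analyzes it.

## 2. THE CUT RELAXATION

### 2.1 Uncrossing and rounding without degree bounds

Let $x\in[0,1]^E$ satisfy (1). The *slack* of a set $X$ is $g(X)=x(\delta(X))-f(X)\ge0$, and $X$ is *tight* if $g(X)=0$. The function $f$ is skew-supermodular, and cut functions are symmetric and submodular. This gives the following inequality.

**PROPOSITION 1.** [6] *For all $X,Y\subseteq V$,*
$$g(X)+g(Y)\ge\min\{g(X\cap Y)+g(X\cup Y),\ g(X\setminus Y)+g(Y\setminus X)\}.$$

For $A\subseteq E$, write $\delta_A(X)=\delta(X)\cap A$, and let $\chi_A(X)$ be its incidence vector.

**PROPOSITION 2.** [6] *Suppose $x_e>0$ for all $e\in A$. There is a laminar family $\mathcal L$ of tight sets such that the vectors $\chi_A(X)$, $X\in\mathcal L$, form a basis of the span of $\{\chi_A(X):X\text{ is tight}\}$.*

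Jain's uncrossing lemma gives this when $A$ is the support of $x$. For smaller $A$, project the vectors onto $A$ and choose a basis among the projections.

**THEOREM 3.** [6] *If $x\in[0,1]^E$ satisfies* (1) *and $c'\ge0$, then a Steiner network contained in the support of $x$ and of $c'$-cost at most $2\sum_ec'_ex_e$ can be found in polynomial time.*

### 2.2 The lower bound

We recall the example behind the lower bound, since it also shows where forks come from.

**PROPOSITION 3.** [9; 10] *For every integer $B\ge1$ there is an instance in which* (LP) *is feasible with all bounds equal to $B$, but every Steiner network has maximum degree at least $\frac32B$.*

*Proof:* Join each of two nodes $s,t$ to each of $2B$ nodes $y_1,\dots,y_{2B}$. Set $r(s,t)=B$ and $r(s,y_i)=1$ for all $i$. Give every edge the value $1/2$. Every cut separating $s$ from $t$ has value $B$, every other nontrivial cut has value at least 1, and all fractional degrees are at most $B$.

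A Steiner network contains both edges of at least $B$ of the nodes $y_i$, and at least one edge of each of the others. It therefore has at least $3B$ edges, each incident to $s$ or $t$. ∎

## 3. THE ALGORITHM

Set
$$\eta=\frac1\alpha\le\frac14,\qquad \tau=\frac{\eta}{2nm}.$$

The algorithm maintains a vector $x\in[0,1]^E$ that satisfies (1), and a shrinking set $H\subseteq V$ of hubs. An edge is *decided* once its value has been permanently set to 0 or 1. Otherwise it is *open*. Let $F$ be the set of edges decided at 1, and let $O$ be the set of open edges.

An open edge is an *inner edge*, a *spoke*, or a *trunk* if it has zero, one, or two ends in $H$, respectively. The end of a spoke that lies outside $H$ is its *foot*.

Certain disjoint pairs $(a,b)$ of spokes are *locked*. In a locked pair, the *held* edge $a$ has value $\frac12+\tau$, and the *sliding* edge $b$ is confined to $[\frac12-\tau,\frac12+\tau]$. Locked pairs are created from forks.

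**DEFINITION 1.** *A* fork *is a pair of unlocked spokes $a,b$ with $x_a=x_b=\frac12$ for which there is a tight set $Y\subseteq V\setminus H$ that contains both feet and no end of any other open edge. We call $Y$ a* base *of the fork.*

The *fork graph* is the multigraph on $H$ with one edge per fork, joining the hubs of its two spokes. Loops and pairs of parallel edges count as cycles. We show in Proposition 4 that distinct forks share no spoke.

For an open edge $e$, define
$$\theta_e=\begin{cases}\frac12-\tau&\text{if $e$ is locked,}\\ \min\{x_e,1-x_e\}&\text{otherwise.}\end{cases}$$

Let $p$ count the pairs locked so far, and let $w$ count those unlocked by rule (c) below. The algorithm maintains the inequalities

$$(2-\eta)\,|F\cap\delta(v)|+\sum_{e\in O\cap\delta(v)}(2x_e+\theta_e)\le3B_v+\tau w\qquad\forall v\in H,\tag{2}$$

$$\sum_{e\in O}\theta_e\le\frac m2-2\tau p+\tau w.\tag{3}$$

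Inequality (2) is the degree budget, and inequality (3) will force termination. To keep track of cost, the algorithm marks some edges as *paid*. A paid edge stays paid.

Each iteration solves a *residual LP* in variables $z$, built from the current $x$ as follows.

- The objective is to minimize $\sum_{e\text{ unpaid}}c_ez_e$.
- Decided and held edges keep their values. Sliding edges stay in their intervals, and all other edges lie in $[0,1]$.
- The vector $z$ satisfies (1), (2) and (3). For an unlocked open edge, $\theta_e$ is replaced here by $z_e$ if $x_e\le\frac12$, and by $1-z_e$ otherwise.

**Algorithm 1.** Rounding (LP) with a concave degree budget.

1. Let $x$ be an optimal solution of (LP). Set $H=V$ and $p=w=0$. All edges are open, unlocked and unpaid.
2. While $H\ne\emptyset$, replace $x$ by an optimal vertex of the residual LP, mark every edge with $x_e\ge\eta$ as paid, and apply the first applicable rule:
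   - **(a) Unlock.** If a sliding edge is at an end of its interval, unlock its pair.
   - **(b) Decide.** If an unlocked open edge $e$ has $x_e=0$, decide it at 0. If one has $x_e\ge1-\eta$, or is an inner edge with $x_e\ge\eta$, decide it at 1.
   - **(c) Release.** If a hub $v$ has $\sum_{e\in O\cap\delta(v)}(1-x_e)\le10$, remove $v$ from $H$. Unlock all pairs that have an edge at $v$, and add their number to $w$.
   - **(d) Lock.** Find a cycle in the fork graph and orient it consistently. Lock each fork on the cycle. Its spoke at the tail is raised to $\frac12+\tau$ and held, and its spoke at the head slides. Add the length of the cycle to $p$.
3. Apply Theorem 3 to $x$, with $c'_e=0$ for paid edges and $c'_e=c_e$ for all others. Return the resulting network $N$.

## 4. ANALYSIS

We first bound the cost, the degrees and the running time, assuming that rule (d) can be carried out whenever it is reached. Sections 4.3–4.6 prove this assumption.

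### 4.1 The invariants and the cost of $N$

**LEMMA 1.** *Inequalities* (1), (2) *and* (3) *hold throughout, and the current $x$ is always feasible for the next residual LP. Moreover, $c(N)\le\alpha\cdot\mathtt{lp}$.*

*Proof:* Initially, (2) holds because $\theta_e\le x_e$, and (3) holds because $\theta_e\le\frac12$.

The linear expression that replaces $\theta_e$ in the residual LP equals $\theta_e$ at the current point. It is at least $\min\{z_e,1-z_e\}$ everywhere. Hence the current $x$ is feasible for the residual LP, and every feasible solution of that LP satisfies the invariants.

No rule decreases a value $x_e$, so (1) is preserved. We check (2) and (3) for each rule.

(a) Both edges of the pair have $\min\{x_e,1-x_e\}=\frac12-\tau$, so no term changes.

(b) An edge decided at 0 contributes nothing before or after. An edge at a hub is decided at 1 only if $x_e\ge1-\eta$. Its contribution to (2) then changes from $1+x_e\ge2-\eta$ to $2-\eta$. The left side of (3) cannot increase.

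(c) Unlocking a pair leaves $\theta_e$ unchanged for the held edge and raises it by at most $\tau$ for the sliding edge. The increase in $w$ covers this in both inequalities.

(d) The term $2x_e+\theta_e$ changes from $\frac32$ to $\frac32+\tau$ for a held edge, and from $\frac32$ to $\frac32-\tau$ for a sliding edge. Every hub on the cycle receives one edge of each kind, so (2) is unaffected. Both sides of (3) drop by $2\tau$ per fork.

For the cost, consider
$$\sum_{e\text{ paid}}c_e+\alpha\sum_{e\text{ unpaid}}c_ex_e.$$
This quantity starts at $\alpha\cdot\mathtt{lp}$. Solving the residual LP does not increase it, and neither does paying for an edge with $\alpha x_e\ge1$. The rules raise the values of paid edges only. Since $\alpha\ge2$, Theorem 3 shows that $c(N)$ is at most the final value of this quantity. ∎

### 4.2 The degrees of $N$ and the running time

**LEMMA 2.** *Every node $v$ satisfies $\deg_N(v)\le\frac{3\alpha}{2\alpha-1}B_v+10+\frac1{14}$.*

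*Proof:* Rule (c) is applied at most $n$ times, so $w\le nm$ and $\tau w\le\frac18$.

Consider the moment just before $v$ is released. Every edge of $N$ at $v$ is then in $F$ or in $O$. Using the condition of rule (c), the inequality $(2-\eta)x_e\le2x_e+\theta_e$, and (2), we get
$$\deg_N(v)\le|F\cap\delta(v)|+\sum_{e\in O\cap\delta(v)}x_e+10\le\frac{3B_v+\frac18}{2-\eta}+10.$$
The claim follows because $\frac3{2-\eta}=\frac{3\alpha}{2\alpha-1}$ and $2-\eta\ge\frac74$. ∎

**LEMMA 3.** *Algorithm 1 runs in time polynomial in the input size and $\alpha$.*

*Proof:* The left side of (3) is nonnegative and $w\le p$. Hence $p\le m/(2\tau)=\alpha nm^2$. Every iteration decides an edge, releases a hub, locks a pair, or unlocks a pair. There are therefore at most $m+n+2\alpha nm^2$ iterations.

The data of a residual LP consist of the input, $\eta$, $\tau$, the counters, and choices of signs. Their encoding length does not depend on that of earlier LP solutions. Constraints (1) can be separated by minimum cut computations, so an optimal vertex can be found in polynomial time [4].

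It remains to recognize forks. Given two unlocked spokes of value $\frac12$, let $Q$ be the set of their feet. Let $R$ consist of $H$ and the ends of all other open edges. A base is a tight set that contains $Q$ and avoids $R$.

Since $x$ satisfies (1), a base exists exactly when there is an ordered pair $s,t$ such that $Q\cup\{s\}$ and $R\cup\{t\}$ are disjoint and the minimum cut between them has value $r(s,t)$. All pairs can be tested in polynomial time. ∎

### 4.3 The existence of forks: overview

**PROPOSITION 4.** *No tight set separates the two feet of a fork or of a locked pair. Consequently, distinct forks share no spoke.*

*Proof:* Let $Y$ be a base of a fork $\{a,b\}$, and let $Y'\subseteq Y$ contain the foot of exactly one of $a,b$. We have $g(Y)=0$. The slack $g(Y')$ is nonnegative and congruent to $\frac12$ modulo 1, so $g(Y')\ge\frac12$.

While the pair is locked, $x_a$ and $x_b$ stay within $\tau$ of $\frac12$. All other edges touching $Y$ are decided. So both for a fork and for a locked pair,
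$$g(Y)\le2\tau\quad\text{and}\quad g(Y')\ge\tfrac12-\tau.$$

If $X$ separates the feet, then both $X\cap Y$ and $Y\setminus X$ are sets of the form $Y'$. Proposition 1 gives $g(X)\ge\frac12-3\tau>0$.

Finally, if $\{a,b\}$ and $\{a,b'\}$ were distinct forks, a base of the second would be a tight set that separates the feet of the first. ∎

The following lemma is the core of the paper. It implies that the fork graph contains a cycle whenever rule (d) is reached.

**LEMMA 4.** *Let $x$ be a vertex of the residual LP, and let $h=|H|\ge1$. If none of the rules* (a)–(c) *applies, then there are more than $h$ forks.*

Assume the hypothesis of the lemma for the rest of this section. Let $A$ be the set of open edges that are not held. These are the *variables* of the residual LP. Since (a) and (b) do not apply, every variable lies strictly between its bounds.

Choose a laminar family $\mathcal L$ as in Proposition 2. Apart from the cut constraints, only the $h$ constraints (2) and the constraint (3) can be tight. As $x$ is a vertex,
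$$|A|-|\mathcal L|\le h+1.\tag{4}$$

We will bound the left side of (4) from below. To handle locked pairs, define for $e\in A$
$$y_e=\begin{cases}x_a+x_e-1&\text{if $e$ slides in the locked pair $(a,e)$,}\\x_e&\text{otherwise.}\end{cases}$$

Then
$$
\begin{aligned}
&0<y_e<\eta&&\text{for inner edges,}\\
&0<y_e<1-\eta&&\text{for spokes in }A,\\
&0<y_e<2\tau\le\eta&&\text{for sliding edges.}
\end{aligned}\tag{5}
$$

Call a member of $\mathcal L$ *local* if it contains no hub. By Proposition 4, a local set $S$ contains both feet of a locked pair $(a,b)$ or neither. The pair thus contributes $1+y_b$ or $0$ to the integer $x(\delta(S))=f(S)$. Also, $\delta_A(S)\neq\emptyset$ by linear independence. Therefore
$$y(\delta_A(S))\text{ is a positive integer for every local set }S.\tag{6}$$

Every inner edge places half a token on each of its ends. Every spoke in $A$ places one token on its foot. Accordingly, let $t_e=\frac12$ for an inner edge and $t_e=1$ for a spoke. For $Z\subseteq V\setminus H$, define
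$$
\begin{aligned}
s(Z)&=(\text{tokens on nodes of }Z)-(\text{number of local sets contained in }Z),\\
q(Z)&=\sum\{1-y_e:\ e\in A\text{ is a spoke with its foot in }Z\}.
\end{aligned}
$$

Thus $s(Z)$ is the surplus left after each local set in $Z$ has taken one token. It is a multiple of $\frac12$. We show that the local sets leave a surplus of at least $q$. The other members of $\mathcal L$ take at most two thirds of the surplus available to them in regions that contain a foot, except at forks and at fewer than $2h$ further sets.

### 4.4 The local sets

The *children* of $S\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in $S$. The *own part* of $S$ consists of its nodes that lie in no child. Let $o(S)$ be the number of tokens on the own part. If $S$ is local and has children $S_1,\dots,S_k$, then
$$s(S)=\sum_{i=1}^ks(S_i)+o(S)-1.\tag{7}$$

**CLAIM 1.** *Every local set $S$ satisfies $s(S)\ge q(S)$.*

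*Proof:* Let $\beta(S)=\sum_{e\in\delta_A(S)}(t_e-y_e)$. Every spoke with its foot in $S$ leaves $S$, and inner edges contribute positive terms. Hence $\beta(S)\ge q(S)$.

We prove $s(S)\ge\beta(S)$ by induction. By (7), it suffices to show that
$$D=\sum_{i=1}^k\beta(S_i)+o(S)-\beta(S)\ge1.$$
The variables contribute to $D$ as follows, and all others contribute zero.

| Position of $e$ | Contribution to $D$ |
|---|---|
| from the own part to $V\setminus S$ | $y_e$ |
| from the own part to a child | $1-y_e$ |
| between two children | $1-2y_e$ |
| both ends in the own part | $1$ |

All four contributions are positive. At least one variable is of one of the first three kinds, since otherwise $\chi_A(S)=\sum_i\chi_A(S_i)$. So $D>0$.

The table also shows that $D\equiv y(\delta_A(S))-\sum_iy(\delta_A(S_i))$ modulo 1. By (6), $D$ is an integer, and thus $D\ge1$. ∎

**CLAIM 2.** *Every local set $S$ satisfies $s(S)\ge1$. If equality holds, then $S$ is of one of two types:*

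- **(I)** *exactly two variables have an end in $S$, and both are spokes;*
- **(II)** *$\delta_A(S)$ consists of one spoke and two inner edges.*

*Proof:* We use induction and distinguish cases by the number $k$ of children.

*Case $k=0$.* By (5), the total $y$-value is below 1 for a single spoke, for a spoke with one inner edge, and for at most four inner edges. By (6), the edges of $\delta_A(S)$ therefore place at least two tokens in $S$. They place exactly two only if they are two spokes, or one spoke and two inner edges. So $s(S)\ge1$. In the case of equality no further variable touches $S$, and $S$ is of type (I) or (II).

*Case $k=1$.* The symmetric difference of $\delta_A(S)$ and $\delta_A(S_1)$ is nonempty, and each of its edges has an end in the own part of $S$. Since $y(\delta_A(S))-y(\delta_A(S_1))$ is an integer, the symmetric difference has at least two edges. Hence $o(S)\ge1$, and $s(S)\ge s(S_1)\ge1$.

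Suppose that $s(S)=1$. Then $s(S_1)=1$, and the symmetric difference consists of two inner edges. Their values sum to a number in $(0,\frac12)$, so they must enter the integer difference with opposite signs. One of them therefore lies in $\delta_A(S_1)$, which makes $S_1$ a set of type (II). The set $\delta_A(S)$ arises from $\delta_A(S_1)$ by exchanging one inner edge for another, so $S$ is of type (II) as well.

*Case $k\ge2$.* By (7), $s(S)\ge1$. Equality would require $k=2$, $o(S)=0$, and $s(S_1)=s(S_2)=1$. In that case, let $C$ be the set of variables between $S_1$ and $S_2$. Then $\chi_A(S_1)+\chi_A(S_2)-\chi_A(S)$ is twice the incidence vector of $C$. By linear independence and (6), $2y(C)$ is a positive integer.

However, $C$ consists of inner edges, and it has at most two of them because $S_1$ is of type (I) or (II). This gives $2y(C)<4\eta\le1$, a contradiction. ∎

### 4.5 The sets that contain hubs

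Let $U\in\mathcal L$ contain a hub. Call $U$ a *link* if it has a child $U'$ with $U'\cap H=U\cap H$, and a *junction* otherwise.

Distinct junctions meet $H$ in distinct nonempty sets, and these sets form a laminar family. Hence there are at most $2h-1$ junctions.

The *region* of a link $U$ is $Z=U\setminus U'$. It contains no hub, and it is the union of the own part of $U$ and the local children of $U$.

**CLAIM 3.** *Let $Z$ be the region of a link. Then either $s(Z)-1\ge\frac13q(Z)$, or $Z$ contains a base of a fork and $s(Z)=q(Z)=1$.*

*Proof:* By Claim 1, and because a foot in the own part carries a full token, we have $s(Z)\ge q(Z)$. If $s(Z)\ge\frac32$, then $s(Z)-1\ge\frac13s(Z)\ge\frac13q(Z)$. So assume that $s(Z)\le1$.

Let $D^-$ be the set of open edges between $Z$ and $U'$, and let $D^+$ be the set of open edges between $Z$ and $V\setminus U$. Since $U$ and $U'$ are tight,
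$$x(D^+)-x(D^-)\text{ is an integer.}\tag{8}$$
By linear independence, $D^+\cup D^-$ contains a variable. By Proposition 4, $Z$ contains both feet of a locked pair or neither.

*Suppose first that $U$ has no local child.* Then $Z$ carries at most one token.

Assume that this token comes from a spoke $b$. If $b$ is unlocked, then (8) says that $x_b$ is an integer, which is false. If $b$ slides in a pair $(a,b)$, then (8) says that $x_a+x_b$ or $x_a-x_b$ is an integer. These numbers lie in $(1,1+2\tau)$ and $(0,2\tau)$, so this is false as well.

Hence only inner edges touch $Z$. By (8), there are two of them in $D^+\cup D^-$. So $s(Z)=1$ and $q(Z)=0$, and the first alternative holds.

*Suppose now that $U$ has a local child $Y$.* By Claim 2, $Y$ is the only local child, $s(Y)=1$, and the own part of $U$ carries no token. So $Y$ is of type (I) or (II), and (5) and (6) give $y(\delta_A(Y))=1$.

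No edge of $\delta_A(Y)$ slides. Otherwise the total $y$-value would be below $2\tau+(1-\eta)\le1$ for type (I), and below $2\tau+2\eta<1$ for type (II). It follows that no locked edge touches $Z$. Thus
$$D^+\cup D^-=\delta_A(Y)\quad\text{and}\quad x(D^+)+x(D^-)=1.$$

Both $D^+$ and $D^-$ are nonempty, since otherwise $\chi_A(U)=\chi_A(U')\pm\chi_A(Y)$. With (8), this yields $x(D^+)=x(D^-)=\frac12$.

If $Y$ were of type (II), then one of $D^+,D^-$ would consist of at most two inner edges, and its value would be below $2\eta\le\frac12$. So $Y$ is of type (I). Its two spokes are unlocked, have value $\frac12$, and are the only open edges touching $Y$. They form a fork with base $Y$, and $s(Z)=q(Z)=1$. ∎

### 4.6 Completing the proofs

*Proof of Lemma 4:* The regions of distinct links are disjoint. Indeed, a link properly contained in a link $U$ contains a hub, and so it lies in $U'$.

Let $Z_0$ be the set of nodes outside $H$ that lie in no region. Every maximal local set lies in one region or in $Z_0$. Claim 1 therefore gives $s(Z_0)\ge q(Z_0)\ge\frac13q(Z_0)$.

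Let $u$ be the number of forks and $d$ the number of trunks. Every variable other than a trunk places exactly one token in total. Summing over the regions $Z$ and using Claim 3, we obtain
$$
\begin{aligned}
|A|-|\mathcal L|&=d+s(Z_0)+\sum_Z\bigl(s(Z)-1\bigr)-(\text{number of junctions})\\
&\ge d+\frac{q(V\setminus H)}3-\frac u3-(2h-1).
\end{aligned}\tag{9}
$$

For a locked pair $(a,b)$, we have $(1-x_a)+(1-x_b)=1-y_b$. Since rule (c) does not apply,
$$10h<\sum_{v\in H}\ \sum_{e\in O\cap\delta(v)}(1-x_e)\le q(V\setminus H)+2d.$$
So $d+\frac13q(V\setminus H)>\frac{10}3h$. Combining this with (4) and (9) gives
$$h+1>\frac{10}3h-\frac u3-2h+1,$$
that is, $u>h$. ∎

*Proof of Theorem 1:* By Lemma 4, the fork graph has more edges than nodes whenever rule (d) is reached, so it contains a cycle. By Proposition 4, the forks on this cycle share no spoke and can all be locked. The theorem now follows from Lemmas 1, 2 and 3. ∎

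*Proof of Theorem 2:* We may assume that $B_v\le m$ for all $v$. Run Algorithm 1 with $\alpha=4m$. Since $\frac{3\alpha}{2\alpha-1}=\frac32+\frac3{16m-2}$, Lemma 2 gives
$$\deg_N(v)\le\frac32B_v+\frac3{14}+10+\frac1{14}<\frac32B_v+10+\frac12.$$
Both $\deg_N(v)$ and $\frac32B_v$ are multiples of $\frac12$, so $\deg_N(v)\le\frac32B_v+10$.

For the second statement, take the smallest integer $B$ such that (LP) is feasible with all bounds equal to $B$. This $B$ is at most $\Delta^*$. ∎

## 5. CONCLUSIONS

### 5.1 Summary and remarks

For arbitrary edge-connectivity requirements, the cut relaxation can be rounded with a degree factor arbitrarily close to $3/2$, an absolute additive term, and a cost factor that depends only on the chosen degree factor. By Proposition 3, no smaller degree factor is possible relative to this relaxation, at any cost.

Apart from the implementation in Lemma 3, the analysis uses only that $f$ is integer-valued and skew-supermodular, with $f(\emptyset)=f(V)=0$. A rounding with the same guarantees therefore exists for every such function.

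Lemma 2 does not need the bounds to be integers. Applying it with $\alpha=4m$ to the requirements $\lfloor\frac23r(u,v)\rfloor$ and the bounds $\frac23B_v$ gives a network that meets these reduced requirements and has degrees at most $B_v+10$.

### 5.2 Extensions and open questions

Our cost factor is at least 4, and it grows as the degree factor approaches $3/2$. We do not know whether a $(2,\frac32B+O(1))$-approximation exists. For $\eta>\frac14$, Claims 2 and 3 no longer exclude configurations that involve inner edges, and these would need a different treatment.

Proposition 3 limits the cut relaxation and is not a hardness result. Forks are a parity obstruction: fractionally, a fork carries half a unit between its hubs at the price of one edge. It would be interesting to find a tractable relaxation that accounts for this parity. Such a relaxation might lead to a purely additive degree error, independent of $r_{\max}$.
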